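# The Optimal Rank for Arm Identification With Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study best arm identification among $K$ arms when an adversary sees each stage of samples and then rewrites an $\epsilon$ fraction of them. Given a robust mean estimator with breaking point $\epsilon_0$, Sridhar and Devadas return an arm of rank at most $\lceil(1+\lambda)\lfloor \epsilon K/\epsilon_0\rfloor\rceil$, where $0<\lambda\le 1$, provided that $\epsilon\le\epsilon_0/4$. We give a deterministic elimination algorithm that, with high probability, returns an arm of rank at most $\lfloor \epsilon K/(2\epsilon_0)\rfloor+1$ for every $\epsilon<\epsilon_0/2$. This lowers the rank by a factor between two and four for large $K$ and doubles the tolerated corruption. Both improvements are exactly optimal among algorithms that sample the arms in contention equally. For every $K\ge2$, no smaller rank can be guaranteed, and this rank cannot be guaranteed when $\epsilon_0/2\le\epsilon<\epsilon_0$. Our algorithm uses $O(\log K)$ stages, and we show that unequal sampling over $R$ stages can improve the rank by at most $R$.**

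***Index Terms*—Best arm identification, adversarial corruption, sequential elimination, robust estimation.**

## I. Introduction

In best arm identification, a learner samples from $K$ unknown distributions, called arms, and tries to find the one with the largest mean. A standard method samples in stages and discards some arms after each stage [2]. Sridhar and Devadas [1] studied this problem against a *strongly-adaptive* adversary, who inspects a whole stage before choosing which samples to replace. Such an adversary can concentrate on a few arms and conceal them entirely. The natural goal is then to return an arm whose rank is as small as possible.

We determine the optimal rank. We also prove a finer guarantee: the rank our algorithm returns is bounded in terms of the corruption in the *first* stage alone. The adversary may spend its full budget in every later stage without affecting this bound.

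### A. Related Work

*a) Weaker Adversaries:* Altschuler et al. [3] and Mukherjee et al. [4] study models in which each pull is contaminated with probability $\epsilon$. In Lykouris et al. [5] and Zhong et al. [6], the adversary commits to its corruption before the current arm is chosen. These models limit its ability to target the samples of a particular arm.

*b) Adversaries That See the Action:* Jun et al. [7] construct attacks by such adversaries. Wang et al. [8] and, for linear bandits, Di and Gu [9] give defenses whose regret grows with the total magnitude of corruption. In our setting that magnitude is unbounded. Selection with corrupted elements has also been studied in comparison models. For example, Dang and Huang [10] find a short list containing the uncorrupted maximum when a fixed set of elements is corrupted.

*c) Comparison to Prior Bounds:* The best bounds we know for our model are those of [1]. Put $\epsilon_1=\epsilon/\epsilon_0$. For $\epsilon_1\le1/4$, Theorem 3 of [1] gives rank at most

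$$\lceil(1+\lambda)\lfloor\epsilon_1K\rfloor\rceil,\qquad \lambda=\frac{1-2\epsilon_1-\sqrt{1-4\epsilon_1}}{2\epsilon_1}.$$

Theorem 1 of [1], whose proof analyzes equal sampling, excludes rank at most $\lfloor\epsilon K/(1+\epsilon_0)\rfloor$. We move both bounds until they meet at $\lfloor\epsilon_1K/2\rfloor+1$. Our upper bound is strictly smaller than theirs whenever $\epsilon_1K\ge1$. It also passes the barrier of about $\epsilon_1K$ suggested after Theorem 1 of [1], for a reason explained in Section II-C.

*d) Sources of Our Techniques:* The model, the idea of shrinking the adversary's budget by elimination, and the idea of hiding the best arms in a lower bound are from [1]. Counting the samples that must change to move an estimator is a standard tool in differential privacy [11], [12], [13]. Charging an ambiguous observation half as much as a confidently wrong one is the principle of Forney's generalized minimum distance decoding [14]. Our clipped running sums resemble Page's cumulative sums [15], and one lower bound rounds a vertex of a linear program in the manner of Beck and Fiala [16]. The elimination rules and their analysis are, to our knowledge, new.

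### B. Paper Overview

Section II gives the model and assumptions. Section III proves the lower bounds. Section IV presents the algorithm and the main theorem. Section V compares the guarantees numerically, and Section VI concludes. The appendices contain the deferred proofs.

## II. Model and Preliminaries

### A. Strongly-Adaptive Adversarial Best Arm Identification

There are $K\ge2$ arms. Pulls of arm $a$ give independent samples from a distribution with mean $\mu_a$. The arm with the $r$th largest mean has *rank* $r$. Initially all arms are in contention. Following [1], a stage has three steps.

1) The algorithm chooses how often to pull each arm in contention. We call the samples of one arm in one stage a *batch*.
2) The adversary sees the pulls and the samples. If there are $L$ samples in the stage, it replaces at most $\lfloor\epsilon L\rfloor$ of them by arbitrary values.
3) The algorithm sees the result and eliminates at least one arm.

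The last remaining arm is returned. The adversary knows the distributions and the algorithm. We call an algorithm *balanced* if, in each stage, it pulls all arms in contention the same positive number of times. That number may be chosen adaptively. Algorithms 2 and 3 of [1] are balanced, and so is ours.

The model in [1] also asks that each arm in contention have some realization of its samples that gets it eliminated. This constrains only the algorithm, and any algorithm can be made to comply: draw a private uniform $\xi\in[0,1]$ in each stage, and discard an arm whose samples all equal $\xi$. This event has probability zero, so we omit the clause.

### B. Assumptions

Let $d$ denote Hamming distance on $\mathbb R^m$. Given an estimator $T:\mathbb R^m\to\mathbb R$ and an integer $q\ge0$, call an uncorrupted batch $X$ of arm $a$ *stable* if

$$|T(Y)-\mu_a|\le\Delta/2\quad\text{for every }Y\text{ with }d(X,Y)\le q.$$

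We use the three assumptions of [1], in the following form.

1) **Minimum Gap:** Any two means differ by more than a known $\Delta>0$.
2) **Robust Estimator:** For every $\epsilon'<\epsilon_0$, $\delta\in(0,1)$ and $m\ge g(\Delta,\epsilon',\delta)$, there is a known estimator $T$ for which a batch of size $m$ is stable with probability at least $1-\delta$, where $q=\lfloor\epsilon'm\rfloor$.
3) **Upper Bound on Corruption:** The algorithm is given $\epsilon$.

Throughout, $0<\epsilon<\epsilon_0<1/2$, and we write

$$\eta=\frac{\epsilon}{2\epsilon_0},\qquad f=\lfloor\eta K\rfloor .$$

### C. The Cost of Using Point Estimates

The algorithms of [1] summarize an observed batch $Y$ by $T(Y)$. After $q+1$ replacements there is no guarantee on this number, so the adversary is credited with control of about $\epsilon K/\epsilon_0$ arms.

However, a batch with $q+1$ replacements is only one replacement away from a batch with a correct estimate. The algorithm can therefore see that a wrong estimate is fragile. Making a batch look like a *stable* batch with a well-separated mean takes at least $2q+1$ replacements. This is the source of our factor of two. The harder part is to avoid any further loss in later stages, which is what produces the factor $1+\lambda$ in [1].

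## III. Impossibility Results

A lower bound must restrict either the allocation of samples or the number of stages. Indeed, if $\epsilon<\epsilon_0/2$, an algorithm that pulls only two arms per stage can compare them correctly, and it finds the best arm in $K-1$ stages. We treat both restrictions.

Let $\tau=2\epsilon_0$. For $\mu>0$, let $D_\mu$ be the distribution that gives $\mu/\tau$ with probability $\tau$ and $0$ otherwise. Call a batch of size $m\ge0$ *sparse* if its number of nonzero samples is even and at most $\tau m$.

**Lemma 1.** *The family $\{D_\mu\}$ satisfies Assumption 2. Moreover, there is $\kappa>0$, depending only on $\epsilon_0$, such that a batch of any size is sparse with probability at least $\kappa$.*

The proof is in Appendix A.

**Theorem 1.** *There is $\delta_0>0$, depending only on $K$ and $\epsilon_0$, such that none of the following can be guaranteed with probability $1-\delta_0$ on all instances from $\{D_\mu\}$ satisfying Assumption 1:*

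*(a) rank at most $f$, by a balanced algorithm;*

*(b) rank at most $f+1$, by a balanced algorithm, if $\epsilon\ge\epsilon_0/2$;*

*(c) rank at most $\eta K-R$, by any algorithm with at most $R$ stages.*

*This holds for randomized algorithms using any number of samples.*

*Proof.* Give arm $a$ the base mean $\theta_a=2\Delta(K+2-a)$. To *raise* a set $F$ is to add $2\Delta K$ to the means of its arms, which makes them the best $|F|$ arms. To *lower* an arm is to change its mean to $2\Delta$, which makes it the worst arm. Raising one set or lowering one arm gives at most $2^K+K$ instances, all satisfying Assumption 1.

Attach an independent Bernoulli$(\tau)$ bit to each pull. In every instance, the true sample is nonzero exactly when this bit is $1$, so the adversary sees the bits. A *script* shows $0$ when the bit is $0$ and prescribes the value to show when it is $1$. The *base script* prescribes $\theta_a/\tau$ for arm $a$. Given a script, the adversary follows it for as long as its budget permits.

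Consider a reference run in which the algorithm is always shown the script. By Lemma 1, with probability at least $\kappa^{K^2}$ all its batches are sparse. We will show that for each such run there is a listed instance on which the script is affordable throughout and the returned arm fails the guarantee. Couple all runs through the bits and the algorithm's coins. Then some fixed instance has failure probability at least $\kappa^{K^2}/(2^K+K)$, and any smaller $\delta_0$ works.

Rewriting all nonzero samples of a sparse batch of size $m$ costs at most $\tau m$. Rewriting half of them costs at most $\tau m/2$. Costs are integers and $\epsilon=\eta\tau$. Hence a stage is affordable if the rewritten arms receive at most an $\eta$ fraction of its pulls, where a half-rewritten arm counts half.

*Part (a).* Use the base script. Let $F$ be the first $f$ arms eliminated, with ties broken by label, and raise $F$. In a stage that starts with $j<f$ arms eliminated, the rewritten fraction is

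$$\frac{f-j}{K-j}\le\eta. \tag{1}$$

Later stages need no corruption. The returned arm is outside $F$, so its rank exceeds $f$.

*Part (b).* Here $1/4\le\eta<1/2$, so $K\ge f+2$. Call a stage *early* if it starts with fewer than $f$ arms eliminated, and *late* otherwise. Use the base script in early stages. Define $F$ as in part (a), and let $w$ be the smallest label outside $F$. In late stages, show $2\Delta/\tau$ on the first half of the nonzero samples of $w$, rounded down, and follow the base script elsewhere. The adversary can identify $F$ and $w$ by then from the pulls it has seen.

If the run returns $w$, lower $w$. An early stage rewrites one arm, which is affordable by (1). A late stage with $n\ge2$ arms half-rewrites one arm, and $1/(2n)\le1/4\le\eta$. The returned rank is $K\ge f+2$.

If the run returns another arm, raise $F$. Early stages are affordable by (1), and late stages half-rewrite at most one arm. Every arm in $F\cup\{w\}$ is better than the returned arm, so its rank is at least $f+2$.

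*Part (c).* Use the base script. Let $i$ be the returned arm, and let $\pi_{r,a}$ be the fraction of the pulls of stage $r$ given to arm $a$. Ignore stages with no pulls. Maximize $\sum_{a\ne i}x_a$ subject to

$$0\le x_a\le1,\qquad \sum_{a\ne i}\pi_{r,a}x_a\le\eta\quad\text{for every stage }r.$$

The point $x_a\equiv\eta$ is feasible. An optimal vertex has at most $R$ fractional coordinates, since there are at most $R$ constraints besides the box constraints. Thus $F=\{a:x_a=1\}$ has at least $\eta(K-1)-R$ elements. If we raise $F$, every stage is affordable, and $i$ has rank at least $|F|+1>\eta K-R$. □

The probability $\delta_0$ in Theorem 1 is small. When $\epsilon_0$ is close to $1/2$, so that $\eta\approx\epsilon$, nearly the same rank is needed even at a fixed high confidence.

**Proposition 1.** *Suppose the reward family contains a distribution of every positive mean. For every balanced algorithm and every integer $1\le k\le K$, some instance and adversary make the probability of returning rank at most $k$ no larger than $k/(\epsilon K)$.*

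*Proof.* Run the algorithm without corruption on the base means. Let $A_n$ be the last $n$ arms to survive, with ties broken by label. Choose an independent uniform set $F$ of $k$ arms and put $Z_n=|F\cap A_n|/n$. Given the run, $Z_K,Z_{K-1},\dots,Z_1$ is a nonnegative martingale starting at $k/K$. By Doob's maximal inequality, $\Pr(\max_n Z_n>\epsilon)\le k/(\epsilon K)$.

Now raise $F$, and let the adversary replace the samples of $F$ by fresh samples from their base distributions for as long as it can. If $\max_nZ_n\le\epsilon$, it can do so in every stage, reproducing the uncorrupted run. In that case $Z_1=0$, so the returned rank exceeds $k$. Averaging over $F$ gives the claim. □

## IV. An Optimal Sequential Elimination Algorithm

Fix a batch size $m$, an estimator $T$ and a tolerance $q$ such that

$$\gamma:=\frac{\epsilon m}{2q+1}<\frac14 .$$

For the analysis only, label the arms by rank. Put $c_a=\mu_a+\Delta/2$ and $c_{K+1}=c_K-2\Delta$. Assumption 1 gives

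$$c_{a+1}<c_a-\Delta\qquad(1\le a\le K). \tag{2}$$

### A. A Confidence Score

For a batch $Y$ and a threshold $y\in\mathbb R$, define

$$\rho(Y,y)=\begin{cases} d\big(Y,\{Z:T(Z)\le y\}\big)-\tfrac12, & T(Y)>y,\\[2pt] \tfrac12-d\big(Y,\{Z:T(Z)>y\}\big), & T(Y)\le y,\end{cases}$$

where the distance to the empty set is infinite. Let $\sigma(Y,y)$ be $\rho(Y,y)/(q+\frac12)$ clipped to $[-1,1]$. This *score* measures the evidence that the mean exceeds $y$. It is nonincreasing in $y$, takes finitely many values, and is never zero.

We make no claim about the cost of computing $\sigma$ for a general $T$. For a trimmed mean, the distances are found by replacing the most extreme samples. For the median with $m$ odd, $\rho(Y,y)=|\{j:Y_j>y\}|-m/2$.

In a given stage, let $Y_a$ be the observed batch of arm $a$, and let $e_a$ be the number of its samples that were replaced. Write

$$\sigma_a(y)=\sigma(Y_a,y),\qquad \ell_a=\min\Big\{1,\frac{e_a}{2q+1}\Big\},\qquad s_a=1-2\ell_a .$$

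The algorithm knows $\sigma_a$, but not $\ell_a$ or $s_a$.

**Lemma 2.** *If the uncorrupted batch of arm $a$ is stable, then*

$$\sigma_a(y)\ge s_a\ \text{ for }y<c_a-\Delta,\qquad \sigma_a(y)\le-s_a\ \text{ for }y\ge c_a .$$

*Proof.* Suppose two batches differ in one sample. If their estimates are on the same side of $y$, their distances to the other side differ by at most one or are both infinite. Otherwise their values of $\rho$ are $\frac12$ and $-\frac12$. So one replacement changes $\sigma$ by at most $2/(2q+1)$.

A stable batch has score $1$ for $y<c_a-\Delta$ and score $-1$ for $y\ge c_a$, because the relevant distance is at least $q+1$. Making $e_a$ replacements and using $|\sigma|\le1$ gives the claim. □

### B. The Algorithm

For each arm, the algorithm keeps a nonincreasing step function $p_a:\mathbb R\to[0,1]$. We think of $p_a(y)$ as its belief that $\mu_a>y$. To *run the flow for time $t$* is to set

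$$p_a(y)\leftarrow\min\{1,\max\{0,\ p_a(y)+t\,\sigma_a(y)\}\}$$

for all $y$ and all arms $a$ in the set $S$ of arms in contention. The flow uses no new samples and keeps each $p_a$ nonincreasing. Define

$$W(y)=\sum_{a\in S:\ p_a(y)=1}\max\{\sigma_a(y),0\}.$$

This is the current evidence for the arms that are fully believed to lie above $y$.

The algorithm also keeps a *level* $M$ and has two elimination rules.

- **Rule A.** If $M>-\infty$ and $p_b(M-\Delta)=0$ for some $b\in S$, eliminate $b$.
- **Rule B.** If $p_b(y)=0$ and $W(y)>|S|/2-1$ for some $b\in S$ and $y\in\mathbb R$, eliminate $b$ and set $M\leftarrow\max\{M,y\}$.

---

**Algorithm 1** Elimination With Confidence Scores

**Input:** $K$ arms, the estimator $T$, and $m,q,\epsilon,\Delta$.
**Output:** One arm.

1) Let $S$ contain all arms, and set $M=-\infty$.
2) While $|S|\ge2$, perform a stage:
   - a) Set $N=|S|$. Pull each arm of $S$ exactly $m$ times and compute the scores $\sigma_a$.
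   - b) In the first stage only, set $p_a=(1+\sigma_a)/2$ for every arm.
   - c) While $|S|>\max\{1,4\gamma N\}$: run the flow for the least time $t\ge0$ after which a rule applies, and apply one rule once. If there is no such time, stop and return any arm of $S$.
3) Return the arm in $S$.

---

Choices among rules, arms and thresholds may be made in any fixed way. The least time in step (c) exists whenever some time works. Indeed, there are finitely many steps in the functions $p_a$ and $\sigma_a$, and a rule can become applicable only when the belief on one of them reaches $0$ or $1$. Since $4\gamma<1$, each stage eliminates at least one arm.

At the start of a stage, the budget gives $\sum_{a\in S}\ell_a\le\gamma N$. Therefore, whenever the flow runs or a rule is applied, with $n=|S|$,

$$\sum_{a\in S}\ell_a<\frac n4,\qquad\text{or equivalently}\qquad \sum_{a\in S}s_a>\frac n2 . \tag{3}$$

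Define the *error* of arm $a$ by

$$x_a=\max\{p_a(c_a),\ 1-p_a(c_{a+1})\}\in[0,1].$$

When an arm is eliminated, we freeze its belief and its error. The analysis rests on two lemmas. The first says that the rules stop the flow before the adversary can profit from it.

**Lemma 3.** *If all batches are stable, then step (c) always finds a time $t$, and $\sum_{a=1}^Kx_a$ never increases.*

The proof is in Appendix B. The second lemma says that Rule B never sets the level too high.

**Lemma 4.** *If all batches are stable, then the returned arm $i$ satisfies $c_i>M$, where $M$ is the final level.*

The proof is in Appendix C. We can now prove the main theorem.

**Theorem 2.** *Suppose all batches are stable, and let $E$ be the number of samples replaced in the first stage. For every adversary, Algorithm 1 returns an arm of rank at most*

$$\Big\lfloor\frac{E}{2q+1}\Big\rfloor+1\ \le\ \lfloor\gamma K\rfloor+1 .$$

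*Proof.* After step (b), Lemma 2 and (2) give $x_a\le(1-s_a)/2=\ell_a$. The total error is then at most $E/(2q+1)$. By Lemma 3, the same bound holds at the end.

Let $i$ be the returned arm and $M$ the final level. Each arm $a<i$ was eliminated, so its frozen belief satisfies $p_a(y)=0$ for some $y\le M$. By Lemma 4, $c_{a+1}\ge c_i>M$. Hence $p_a(c_{a+1})=0$, which means $x_a=1$. It follows that

$$i-1\le\sum_{a=1}^Kx_a\le\frac{E}{2q+1}\le\frac{\epsilon mK}{2q+1}=\gamma K. \qquad\square$$

Next we bound the resources used and the failure probability.

**Theorem 3.** *Algorithm 1 uses at most $\lceil\log K/\log(1/(4\gamma))\rceil$ stages and at most $mK/(1-4\gamma)$ samples. If a fresh batch is stable with probability at least $1-\delta$, then all batches are stable with probability at least $1-\delta K/(1-4\gamma)$.*

*Proof.* If stage $r$ takes place with $N_r$ arms, then $2\le N_r\le(4\gamma)^{r-1}K$. This bounds the number of stages, and shows that at most $K/(1-4\gamma)$ batches are drawn. Each batch is freshly drawn given the past, so a union bound applies. □

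**Corollary 1.** *Under Assumptions 1–3, if $\epsilon<\epsilon_0/2$, then for every $K\ge2$ and $\delta_0\in(0,1)$ the parameters of Algorithm 1 can be chosen so that, with probability at least $1-\delta_0$, it returns an arm of rank at most*

$$\Big\lfloor\frac{\epsilon K}{2\epsilon_0}\Big\rfloor+1 .$$

*For fixed $\epsilon$ and $\epsilon_0$, it uses $O(\log K)$ stages and $O(K)$ batches. Among balanced algorithms, neither the rank nor the condition $\epsilon<\epsilon_0/2$ can be improved for any $K$.*

*Proof.* We have $\eta<1/4$ and $\eta K<f+1$. Choose $\gamma_0$ with

$$\eta<\gamma_0<\min\Big\{\frac{\eta+1/4}{2},\ \frac{f+1}{K}\Big\}.$$

Choose $\epsilon'<\epsilon_0$ with $\epsilon/(2\epsilon')<\gamma_0$, and put $\delta=\delta_0(1-4\gamma_0)/K$. With $q=\lfloor\epsilon'm\rfloor$, we have $\gamma\to\epsilon/(2\epsilon')$ as $m\to\infty$. So we may take $m\ge g(\Delta,\epsilon',\delta)$ with $\gamma\le\gamma_0$. Theorems 2 and 3 then give the upper bounds. Optimality is Theorem 1(a) and (b). □

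The batch size in Corollary 1 depends on how close $\epsilon'$ must be to $\epsilon_0$. Theorem 2 itself applies to any given estimator and batch size with $\gamma<1/4$. Since its bound depends only on $E$, overestimating $\epsilon$ within this range costs samples and stages but does not weaken that bound.

## V. Numerical Comparison

The table evaluates the bounds at $K=1000$ and $\epsilon_0=0.49$, the breaking point used in the experiments of [1]. The entries are values of the formulas, not simulation results.

| $\epsilon$ | Largest rank excluded in [1] | Rank guaranteed in [1] | Optimal rank (Corollary 1) |
|---|---|---|---|
| 0.02 | 13 | 42 | 21 |
| 0.06 | 40 | 143 | 62 |
| 0.10 | 67 | 286 | 103 |
| 0.12 | 80 | 427 | 123 |
| 0.24 | 161 | not covered | 245 |

## VI. Discussion and Conclusions

*a) Future Work:* For $\epsilon_0/2\le\epsilon<\epsilon_0$, balanced algorithms need rank at least $f+2$, and we do not know the exact value. Our optimality statement is a worst case over reward families satisfying Assumption 2, so a particular family may allow a smaller rank, subject to Proposition 1. We have not optimized the sample complexity or relaxed the pairwise gap assumption.

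*b) Contributions:* For $\epsilon<\epsilon_0/2$, the best rank that a balanced algorithm can guarantee at every confidence level is exactly $\lfloor\epsilon K/(2\epsilon_0)\rfloor+1$. A deterministic algorithm attains it in $O(\log K)$ stages, and its bound depends only on first-stage corruption. The leading term $\epsilon K/(2\epsilon_0)$ is optimal among all algorithms with $o(K)$ stages.

## Appendix A: Proof of Lemma 1

*Proof.* Let $T(Y)$ be $\tau$ times the most frequent nonzero entry of $Y$, taking the smallest in a tie and $0$ if there is none. The number $J$ of nonzero samples in an uncorrupted batch is Binomial$(m,\tau)$. If $J>2q$, then after at most $q$ replacements there are more than $q$ copies of $\mu/\tau$ and at most $q$ other nonzero entries. So $T$ returns $\mu$, and the batch is stable. For $q=\lfloor\epsilon'm\rfloor$ with $2\epsilon'<\tau$, Hoeffding's inequality gives

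$$\Pr(J\le2q)\le\exp\big(-2(\tau-2\epsilon')^2m\big).$$

This proves Assumption 2.

For each $m$, a batch is sparse with probability at least $(1-\tau)^m>0$. As $m\to\infty$, we have $\Pr(J\le\tau m)\to1/2$. The binomial mass function is unimodal and its maximum tends to zero, so the contributions of even and odd values to this probability differ by $o(1)$. Thus the probability of being sparse tends to $1/4$, and its infimum $\kappa$ over $m$ is positive. □

## Appendix B: Proof of Lemma 3

In this appendix and the next, a prime denotes the right derivative in flow time. All quantities we differentiate are continuous and piecewise linear during each run of the flow. Before the end of a run, neither rule applies.

*Proof.* Let $n=|S|$ and $Z=\{a\in S:\ x_a=0,\ s_a>0\}$. We first show that

$$\sum_{a\in Z}s_a>\frac n2\quad\Longrightarrow\quad\text{Rule B applies.} \tag{4}$$

Let $b$ be the worst arm in $Z$, and take $y=c_b$. Since $x_b=0$, we have $p_b(y)=0$. Every other $a\in Z$ satisfies $y\le c_{a+1}<c_a-\Delta$. So $p_a(y)\ge p_a(c_{a+1})=1$, and $\sigma_a(y)\ge s_a$ by Lemma 2. Therefore

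$$W(y)\ge\sum_{a\in Z}s_a-s_b>\frac n2-1,$$

which proves (4).

By Lemma 2 and (2), both $p_a(c_a)$ and $1-p_a(c_{a+1})$ have velocity at most $-s_a$ before clipping. Hence, within a run of the flow,

$$x_a(t+h)\le\max\{0,\ x_a(t)-hs_a\}\qquad(h\ge0). \tag{5}$$

It follows that $x_a'=0$ for $a\in Z$, and $x_a'\le-s_a$ for $a\in S\setminus Z$. While the flow runs, Rule B does not apply, so (3) and (4) give

$$\sum_{a\in S}x_a'\ \le\ \sum_{a\in Z}s_a-\sum_{a\in S}s_a\ <\ 0 .$$

Eliminations and new stages change no belief. Thus the total error never increases.

Finally, if the flow ran long enough, (5) would put every arm of $S$ with $s_a>0$ into $Z$. Then $\sum_{a\in Z}s_a\ge\sum_{a\in S}s_a>n/2$, and Rule B would apply by (4). So step (c) always finds a time $t$. □

## Appendix C: Proof of Lemma 4

*Proof.* The first elimination uses Rule B, so the final level $M$ is finite. Let

$$H=\{a\le K:\ c_a>M\}=\{1,\dots,h\},$$

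where $h=0$ is not yet excluded. We must show that the returned arm lies in $H$. This is immediate if $h=K$, so assume $h<K$. Put

$$B=\{h+2,\dots,K\},\qquad z=\max\{M-\Delta,\ c_{h+1}\}.$$

Arm $h+1$ is the only arm outside $H\cup B$, and $M-\Delta\le z\le M$.

For $a\in H$, both $M-\Delta$ and $c_{h+1}$ are less than $c_a-\Delta$. For $a\notin H$, we have $c_a\le z$. For $a\in B$, we have $c_a<c_{h+1}-\Delta\le M-\Delta$. So Lemma 2 gives, in every stage,

$$\begin{aligned}\sigma_a(z)&\ge s_a &&(a\in H),\\ \sigma_a(y)&\le-s_a &&(a\notin H,\ y\ge z),\\ \sigma_a(M-\Delta)&\le-s_a &&(a\in B).\end{aligned} \tag{6}$$

We track the two quantities

$$Q=\sum_{a\in S\cap H}p_a(z),\qquad P=\sum_{a\in S\cap B}p_a(M-\Delta).$$

It suffices to prove that $Q>0$ at the end.

**Step 1: A moment when $Q$ is large.** Consider the last application of Rule B with a threshold $y\ge z$. It exists because some application has $y=M$. Let $n_0=|S|\ge2$ just before it, and put

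$$C=\{a\in S:\ p_a(y)=1,\ \sigma_a(y)>0\},\qquad j=|C\cap H|.$$

For $a\in C\setminus H$, (6) gives $s_a\le-\sigma_a(y)$. For $a\in C\cap H$, we have $s_a\le1\le2-\sigma_a(y)$. For the other arms, $s_a\le1$. By (3) and the condition of Rule B,

$$\frac{n_0}2<\sum_{a\in S}s_a\le n_0-|C|+2j-W(y)<\frac{n_0}2-|C|+2j+1 .$$

By integrality, $2j\ge|C|$. Since $|C|\ge W(y)>n_0/2-1$, we get $4j>n_0-2$, and so

$$j\ge\frac{n_0-1}{4}>0 . \tag{7}$$

The eliminated arm has $p_b(y)=0$, so it is not in $C$. Each arm of $C$ has $p_a(z)\ge p_a(y)=1$. Thus $Q\ge j$ just after this elimination.

From now on, let $t$ be the total flow time since that moment, summed across stages. The level already equals its final value $M$. Every later elimination removes an arm whose belief vanishes at $M-\Delta\le z$ or at some $y<z$. Hence eliminations leave $Q$ unchanged, and they cannot increase $P$.

Call an arm $a\in S\cap H$ *pinned* if $p_a(z)=1$ and $s_a>0$. While the flow runs, Rule A does not apply, so $p_a(M-\Delta)>0$ for all $a\in S$. With (6), this gives

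$$\begin{aligned}p_a(z)'&=0 &&(a\in S\cap H\text{ pinned}),\\ p_a(z)'&\ge1-2\ell_a &&(a\in S\cap H\text{ not pinned}),\\ p_a(M-\Delta)'&\le-1+2\ell_a &&(a\in S\cap B).\end{aligned} \tag{8}$$

**Step 2: The first unit of time.** Let $L_H(t)$ and $L_B(t)$ be the integrals over $[0,t]$ of $\sum_{a\in S\cap H}\ell_a$ and $\sum_{a\in S\cap B}\ell_a$. Since $|S|\le n_0-1$, (3) and (7) give

$$L_H(t)+L_B(t)<j\qquad(0\le t\le1).$$

As $1-2\ell_a\ge-\ell_a$, (8) yields $Q(t)\ge j-L_H(t)>0$ for $t\le1$. If the algorithm ends by time $1$, we are done.

Otherwise, integrate the last line of (8). An arm of $B$ still in contention at time $1$ then has

$$p_a(M-\Delta)\le1-1+2\int_0^1\ell_a\,dt .$$

Thus $P(1)\le2L_B(1)$. The potential $\Psi=2Q-P$ therefore satisfies

$$\Psi(1)\ge2\big(j-L_H(1)-L_B(1)\big)>0 .$$

**Step 3: The remaining time.** At a time when the flow runs, let $u$ be the number of pinned arms. Let $V$ be the set of the other arms of $S\cap H$, and put $v=|V|$ and $\beta=|S\cap B|$. Then $n=|S|\le u+v+\beta+1$. By (8),

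$$\Psi'\ge2v+\beta-4\sum_{a\in V}\ell_a-2\sum_{a\in S\cap B}\ell_a .$$

Applying (3) directly gives

$$\Psi'>2v+\beta-n\ge v-u-1 .$$

Using $\sum_{a\in V}\ell_a\le v$ first, and then (3), gives

$$\Psi'\ge\beta-2\sum_{a\in S}\ell_a>\beta-\frac n2\ge\frac{\beta-u-v-1}{2}.$$

So $\Psi'>0$ if $v>u$ or $\beta>u+v$. In the remaining case $\beta\le u+v\le2u$, and then $\Psi\ge2u-\beta\ge0$. Thus $\Psi'>0$ whenever $\Psi<0$. Since $\Psi(1)>0$ and eliminations cannot decrease $\Psi$, we conclude that $\Psi\ge0$ at all times $t\ge1$.

Suppose that $Q$, which is continuous in $t$, first vanishes at a time $t^*>1$. On a short interval before $t^*$ we have $0<Q<1$. There $u=0$ and $v\ge1$, so $\Psi'>0$. Hence $\Psi(t^*)>0$, which contradicts $\Psi(t^*)\le2Q(t^*)=0$.

Therefore $Q>0$ at the end, and the returned arm lies in $H$. □
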